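# A Fourier-Free Proof of the Metric Properties of Cartan-Hadamard Sliced-Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonet, Drumetz and Courty extended the Sliced-Wasserstein distance to Cartan-Hadamard manifolds. For pullback Euclidean metrics, they proved that it is a distance, that it metrizes weak convergence, and that it controls the Wasserstein distance on balls. Their proof uses three separate Fourier arguments. We derive all three statements from one elementary inequality, which comes from differentiating the formula for the sum of two Gaussian variables. The argument also gives the optimal exponent $1/d$ for $p=1$, in place of $1/(d+1)$. We then give direct proofs of their statistical bounds and of their first variation formula on every Cartan-Hadamard manifold.

## 1. Introduction

Covariance matrices, hierarchies and many other kinds of data are naturally represented on manifolds of non-positive curvature. Optimal Transport can compare distributions on such spaces, but it is expensive. In $\mathbb R^d$, the Sliced-Wasserstein distance (Rabin et al., 2012) lowers the cost by averaging one-dimensional problems. Bonet et al. (2025) carried this construction over to Cartan-Hadamard manifolds, and called the result $\mathrm{CHSW}$.

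The central question about a sliced discrepancy is how much the slices remember. Bonet et al. (2025, Section 5.2) answer it for pullback Euclidean metrics, which include the Mahalanobis, Log-Euclidean and Log-Cholesky metrics. Their paper labels no single result as its main theorem. We take this answer as the main one and state it as Theorem 2. Its three parts rest respectively on the injectivity of the Fourier transform, on a subsequence argument using Lévy's theorem (Nadjahi et al., 2020), and on an inequality of Bonnotte (2013) proved by Fourier inversion. None of these results is used here.

**Contributions.** Section 2 fixes the notation and lists the standard facts we need. In Section 3, we obtain Theorem 2 from an explicit mollifier which is an average of functions of one linear coordinate. The same section treats the general metric and statistical properties. In Section 4, we compute the first variation by exchanging two optimal couplings, under weaker assumptions than the original ones. All proofs are in the appendices, and the core of the argument is in Appendix B.2 and B.3.

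## 2. Background

### 2.1 Optimal Transport

Let $(\mathcal M,g)$ be a Cartan-Hadamard manifold of dimension $d$, *i.e.* a complete, simply connected manifold of non-positive curvature. Denote by $d_{\mathcal M}$ its distance and by $o$ an origin. For $p\ge1$, set $M_p(\mu)=\int d_{\mathcal M}(x,o)^p\,\mathrm d\mu(x)$, and let $\mathcal P_p(\mathcal M)$ be the set of probability measures with $M_p(\mu)<\infty$. The Wasserstein distance is defined by
$$W_p^p(\mu,\nu)=\inf\big\{\mathbb E\, d_{\mathcal M}(X,Y)^p:\ X\sim\mu,\ Y\sim\nu\big\}.$$

**Weak Convergence.** Following Villani (2009, Definition 6.8), $\mu_n\to\mu$ *weakly in* $\mathcal P_p$ means that $\int f\,\mathrm d\mu_n\to\int f\,\mathrm d\mu$ for all bounded continuous $f$, and that $M_p(\mu_n)\to M_p(\mu)$.

**Standard Facts.** We write $F_\alpha$ and $F_\alpha^{-1}$ for the distribution and quantile functions of a measure $\alpha$ on $\mathbb R$. We use the following facts, none of which involves slicing.

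- **(F1)** On $\mathbb R$, $W_p^p(\alpha,\beta)=\int_0^1|F_\alpha^{-1}-F_\beta^{-1}|^p$ and $W_1(\alpha,\beta)=\int_{\mathbb R}|F_\alpha-F_\beta|$ (Santambrogio, 2015, Proposition 2.17).
- **(F2)** $W_1(\mu,\nu)$ is the supremum of $\int f\,\mathrm d(\mu-\nu)$ over 1-Lipschitz functions $f$ (Villani, 2009, Remark 6.5).
- **(F3)** $W_p(\mu_n,\mu)\to0$ if and only if $\mu_n\to\mu$ weakly in $\mathcal P_p$ (Villani, 2009, Theorem 6.9).
- **(F4)** Let $U$ have distribution function $F$, and let $\omega$ be an independent uniform variable on $(0,1)$. Then $V=(1-\omega)F(U-)+\omega F(U)$ is uniform, and $U=F^{-1}(V)$ almost surely (Rüschendorf, 2009).

### 2.2 Slicing on Cartan-Hadamard Manifolds

Let $\lambda_o$ be the uniform probability on the unit sphere $S_o$ of $T_o\mathcal M$, and let $\gamma_v(t)=\exp_o(tv)$ for $v\in S_o$. Throughout, $P^v$ denotes either the geodesic or the horospherical projection, given respectively by
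$$P^v(x)=\operatorname*{argmin}_{t\in\mathbb R}\ d_{\mathcal M}(x,\gamma_v(t))\qquad\text{and}\qquad P^v(x)=\lim_{t\to\infty}\big(d_{\mathcal M}(x,\gamma_v(t))-t\big).$$
Bonet et al. (2025) define
$$\mathrm{CHSW}_p^p(\mu,\nu)=\int_{S_o}W_p^p(P^v_\#\mu,P^v_\#\nu)\,\mathrm d\lambda_o(v).$$
On $\mathbb R^d$, we write $\mathrm{SW}_p$ for the same quantity built from $Q^\theta(x)=\langle x,\theta\rangle$ and the uniform probability $\lambda$ on $S^{d-1}$.

The manifold is *pullback Euclidean* if $g$ is the pullback of the Euclidean metric by a diffeomorphism $\phi:\mathcal M\to\mathbb R^d$. After a translation, we may assume $\phi(o)=0$.

### 2.3 Related Works

**Comparison Inequalities.** On a Euclidean ball, Bonnotte (2013) proved $W_1\le C\,\mathrm{SW}_1^{1/(d+1)}$. Carlier et al. (2025) obtained the exponent $1/d$ and showed that it is optimal. Zighem (2026) found the optimal exponents for all $p$, and Bobkov and Götze (2024) treated the max-sliced distance. The topological equivalence of $\mathrm{SW}_p$ and $W_p$ is studied by Nadjahi et al. (2019) and Bayraktar and Guo (2021).

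We keep the outline of the proofs of these inequalities: mollify a test function, then write it as an average of *ridge functions*, *i.e.* functions of one linear coordinate. The use of hyperplane sections to gain a power of the smoothing scale is also known, see Zighem (2026, Lemma 3.4). There, the ridge functions are produced by Fourier inversion in polar coordinates and estimated with the Fourier slice and Plancherel theorems. We replace this part of the argument by a closed formula.

**Cramér-Wold without Fourier Analysis.** Walther (1997) and Lyons and Zumbrun (2018) gave Fourier-free proofs that projections determine a measure. The idea of building an approximate identity from Gaussian directions is Walther's, and Lemma 3 is a closed-form variant of it. To our knowledge, this idea has not been used before to compare $W_1$ with $\mathrm{SW}_1$.

## 3. Properties

The proofs for this section are given in Appendix B.

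### 3.1 Topology

We begin with the properties that hold on every Cartan-Hadamard manifold. They follow directly from (F1), essentially as in Bonet et al. (2025).

**Proposition 1.** *The map $\Phi(\mu)(u,v)=F^{-1}_{P^v_\#\mu}(u)$ sends $\mathcal P_p(\mathcal M)$ into $L^p((0,1)\times S_o)$, and $\mathrm{CHSW}_p(\mu,\nu)=\|\Phi(\mu)-\Phi(\nu)\|_{L^p}$. Hence $\mathrm{CHSW}_p$ is a finite pseudo-distance, Hilbertian for $p=2$. Moreover, $\mathrm{CHSW}_1\le\mathrm{CHSW}_p\le W_p$.*

### 3.2 Topology for Pullback Euclidean Manifolds

**Theorem 2.** *Let $\mathcal M$ be pullback Euclidean of dimension $d$, and let $p\ge1$.*

1. *$\mathrm{CHSW}_p$ is a finite distance on $\mathcal P_p(\mathcal M)$.*
2. *$\mathrm{CHSW}_p(\mu_n,\mu)\to0$ if and only if $\mu_n\to\mu$ weakly in $\mathcal P_p(\mathcal M)$.*
3. *There is a constant $C_d$ such that, for all $r>0$ and all $\mu,\nu$ supported in the closed ball $B(o,r)$,*
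$$W_p^p(\mu,\nu)\le C_d\,(2r)^{p-\frac1d}\,\mathrm{CHSW}_p(\mu,\nu)^{\frac1d}\le C_d\,(2r)^{p-\frac1{d+1}}\,\mathrm{CHSW}_p(\mu,\nu)^{\frac1{d+1}}.$$

The last bound is the one of Bonet et al. (2025). In part 2, convergence of the moments cannot be left out, as $(1-\frac1n)\delta_0+\frac1n\delta_{ne_1}$ shows in $\mathbb R^d$.

The proof rests on the following kernel. From now on, $Z$ is a standard Gaussian vector in $\mathbb R^d$.

**Lemma 3.** *There is a bounded integrable function $k:\mathbb R\to\mathbb R$ such that $G(y)=\mathbb E\,k(\langle y,Z\rangle)$ is a probability density on $\mathbb R^d$ with a finite first moment.*

Convolving any function with a ridge function gives a ridge function. Smoothing a test function by $G$ therefore turns it into an average of ridge functions, and each of these sees only one slice. This gives the next inequality.

**Lemma 4.** *There is a constant $C_d$ such that, for all $\mu,\nu\in\mathcal P_1(\mathbb R^d)$ and every 1-Lipschitz function $f$ vanishing outside $B(0,R)$,*
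$$\Big|\int f\,\mathrm d(\mu-\nu)\Big|\le C_d\,R^{1-\frac1d}\,\mathrm{SW}_1(\mu,\nu)^{\frac1d}.$$

The support condition concerns only $f$, and not the measures. This is why one inequality yields all three parts of Theorem 2.

### 3.3 Statistical Properties

We return to an arbitrary Cartan-Hadamard manifold. Let $\hat\mu_n$ and $\hat\nu_n$ be the empirical measures of $n$ independent samples from $\mu$ and from $\nu$. Let $\widehat{\mathrm{CHSW}}{}^p_{p,L}$ be the average of $W_p^p(P^v_\#\mu,P^v_\#\nu)$ over $L$ independent directions drawn from $\lambda_o$.

**Proposition 5.** *Let $q>p\ge1$ and $\mu,\nu\in\mathcal P_p(\mathcal M)$. Set*
$$\beta_n=\begin{cases}n^{-1/2}&\text{if }q>2p,\\ n^{-1/2}\log n&\text{if }q=2p\text{ and }n\ge2,\\ n^{-(q-p)/q}&\text{if }q<2p.\end{cases}$$
*Then, for a constant $C_{p,q}$ depending only on $p$ and $q$,*
$$\mathbb E\big|\mathrm{CHSW}_p(\hat\mu_n,\hat\nu_n)-\mathrm{CHSW}_p(\mu,\nu)\big|\le C_{p,q}\,\beta_n^{1/p}\big(M_q(\mu)^{1/q}+M_q(\nu)^{1/q}\big).$$
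*Moreover,*
$$\Big(\mathbb E\big|\widehat{\mathrm{CHSW}}{}^p_{p,L}-\mathrm{CHSW}_p^p(\mu,\nu)\big|\Big)^2\le \frac1L\mathrm{Var}_v\big[W_p^p(P^v_\#\mu,P^v_\#\nu)\big].$$

The original proof of the first bound relies on the theorem of Fournier and Guillin (2015). On the line, the variance of a binomial variable is enough. This one-dimensional argument is classical (see Bobkov and Ledoux, 2019), and we include it in full.

## 4. Cartan-Hadamard Sliced-Wasserstein Flows

The gradient flows of Bonet et al. (2025, Section 7) are derived from a first variation formula, which extends one of Bonnotte (2013). Define
$$\psi_v'(t)=t-F^{-1}_{P^v_\#\nu}\big(F_{P^v_\#\mu}(t)\big).\tag{1}$$
In their setting of compact supports and $\mu\ll\mathrm{Vol}$, this is $P^v_\#\mu$-almost everywhere the derivative of the Kantorovich potential for the cost $\frac12|s-t|^2$ (Santambrogio, 2015, Proposition 1.15 and Theorem 2.9).

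**Proposition 6.** *Let $\mu,\nu\in\mathcal P_2(\mathcal M)$ with $\mu\ll\mathrm{Vol}$. Let $\xi$ be a Borel vector field in $L^2(\mu)$, and set $T_\epsilon(x)=\exp_x(\epsilon\xi(x))$. Then*
$$\lim_{\epsilon\to0^+}\frac{\mathrm{CHSW}_2^2((T_\epsilon)_\#\mu,\nu)-\mathrm{CHSW}_2^2(\mu,\nu)}{2\epsilon}=\int_{S_o}\int_{\mathcal M}\psi_v'(P^v(x))\,\langle\operatorname{grad}P^v(x),\xi(x)\rangle_x\,\mathrm d\mu(x)\,\mathrm d\lambda_o(v).$$

Neither compact supports nor smoothness of $\xi$ are required. The original proof combines a dual lower bound with a primal upper bound. In Appendix C, both bounds come from one exchange of couplings. This is the usual envelope argument for differentiating a minimum (Danskin, 1967).

## 5. Future Works and Discussions

The metric theory of $\mathrm{CHSW}$ on pullback Euclidean manifolds reduces to one Gaussian identity and Fubini's theorem. For $p>1$, the exponent in Theorem 2 is in general not optimal, see Zighem (2026). We have not revisited the closed forms of the projections on curved spaces or the Radon transform statements of Bonet et al. (2025), and our proofs do not use them.

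Their conjecture that $\mathrm{CHSW}_p$ separates measures on every Cartan-Hadamard manifold is not settled here. Our proof uses translations, and an extension would need another way to build approximate identities from functions of $P^v$.

## Appendix A. Useful Lemmas

**Lemma 7.** *The map $(v,x)\mapsto P^v(x)$ is Borel. Each $P^v$ vanishes at $o$, is 1-Lipschitz and $C^1$, and has level sets of volume zero.*

*Proof.* Clearly $P^v(o)=0$.

*Horospherical projection.* It is a pointwise limit of functions which are continuous in $(v,x)$ and 1-Lipschitz in $x$. Busemann functions on a Cartan-Hadamard manifold are $C^1$ with unit gradient (Heintze and Im Hof, 1977, Proposition 3.1), so their level sets are hypersurfaces.

*Geodesic projection.* The nearest-point map onto a closed convex set is 1-Lipschitz (Bridson and Haefliger, 1999, Proposition II.2.4). The function $d_{\mathcal M}(x,\gamma_v(t))^2$ is smooth, and its second derivative in $t$ is at least $2$ by non-positive curvature. Its minimizer is thus smooth in $(v,x)$ by the implicit function theorem. The first-order condition shows that $\{P^v=t\}$ is the hypersurface $\exp_{\gamma_v(t)}(\gamma_v'(t)^\perp)$. ∎

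**Lemma 8.** *If $\mathcal M$ is pullback Euclidean, then $\phi$ is an isometry onto $\mathbb R^d$ and $\mathrm{CHSW}_p(\mu,\nu)=\mathrm{SW}_p(\phi_\#\mu,\phi_\#\nu)$.*

*Proof.* The map $\phi$ is an isometry by definition of $g$. So $\phi(\gamma_v(t))=t\theta$, where $\theta=\mathrm d\phi_o(v)$. The linear isometry $\mathrm d\phi_o$ sends $\lambda_o$ to $\lambda$, since a sphere carries only one probability invariant under its orthogonal group. From
$$d_{\mathcal M}(x,\gamma_v(t))^2=t^2-2t\langle\phi(x),\theta\rangle+|\phi(x)|^2,$$
the two projections are $\langle\phi(x),\theta\rangle$ and $-\langle\phi(x),\theta\rangle$. The sign does not affect $W_p$. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 1

By Lemma 7, $|P^v(x)|\le d_{\mathcal M}(x,o)$, so $\|\Phi(\mu)\|_{L^p}^p\le M_p(\mu)$. Integrating (F1) over $v$ gives the identity. The pseudo-distance axioms and $\mathrm{CHSW}_1\le\mathrm{CHSW}_p$ are then properties of $L^p$ norms on a probability space. Finally, the 1-Lipschitz map $P^v$ sends a coupling of $\mu$ and $\nu$ to a coupling of their projections without increasing its cost. Hence $\mathrm{CHSW}_p\le W_p$. ∎

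### B.2 Proof of Lemma 3

Let $h$ be the standard normal density on $\mathbb R$. The variable $\langle y,Z\rangle$ is centered Gaussian with variance $|y|^2$. Since variances add under convolution,
$$\mathbb E\,h(t+\langle y,Z\rangle)=\frac1s\,h\Big(\frac ts\Big),\qquad s=\sqrt{1+|y|^2}.$$
All derivatives of $h$ are bounded and integrable. We may thus differentiate $2d$ times at $t=0$, which gives
$$\mathbb E\,h^{(2d)}(\langle y,Z\rangle)=\frac{h^{(2d)}(0)}{(1+|y|^2)^{d+1/2}}.$$
The power series of $h$ shows that $h^{(2d)}(0)\neq0$. The right-hand side therefore has a constant sign, and it is integrable against $1+|y|$ on $\mathbb R^d$. Take for $k$ the multiple of $h^{(2d)}$ for which $\int G=1$. ∎

### B.3 Proof of Lemma 4

If $d=1$, then $\mathrm{SW}_1=W_1$ and the claim follows from (F2). Assume $d\ge2$, and fix $\epsilon>0$.

**Smoothing.** Let $f_\epsilon(x)=\int f(x-\epsilon y)G(y)\,\mathrm dy$ and $m=\int|y|G(y)\,\mathrm dy$. Since $f$ is 1-Lipschitz, $|f-f_\epsilon|\le m\epsilon$. By Lemma 3 and Fubini's theorem,
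$$f_\epsilon(x)=\mathbb E\,H_Z(x),\qquad H_z(x)=\int f(x-\epsilon y)\,k(\langle y,z\rangle)\,\mathrm dy.$$
The function $H_z(x)$ is bounded uniformly in $(x,z)$, because $k$ is bounded and $f$ has compact support.

**One Slice.** Fix $z\ne0$, and let $\theta=z/|z|$. For $w\perp z$, the substitution $y\mapsto y+w/\epsilon$ gives $H_z(x+w)=H_z(x)$. So $H_z(x)$ depends only on $\langle x,\theta\rangle$.

Next, $|f(x-\epsilon y)-f(x'-\epsilon y)|$ is at most $|x-x'|$, and it vanishes for $y$ outside two balls of radius $R/\epsilon$. The sections of such a ball $B$ orthogonal to $\theta$ have area at most $(2R/\epsilon)^{d-1}$, so
$$\int_B|k(\langle y,z\rangle)|\,\mathrm dy\le\Big(\frac{2R}\epsilon\Big)^{d-1}\frac{\|k\|_{L^1}}{|z|}.\tag{2}$$
Thus $H_z$ is Lipschitz, with constant at most twice this bound. By (F2) on the line,
$$\Big|\int H_z\,\mathrm d(\mu-\nu)\Big|\le2\Big(\frac{2R}\epsilon\Big)^{d-1}\frac{\|k\|_{L^1}}{|z|}\;W_1(Q^\theta_\#\mu,Q^\theta_\#\nu).$$

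**Averaging.** The direction $Z/|Z|$ has law $\lambda$ and is independent of $|Z|$. Also, $\mathbb E|Z|^{-1}<\infty$ because $d\ge2$. With $c=2^d\|k\|_{L^1}\mathbb E|Z|^{-1}$, we get
$$\Big|\int f\,\mathrm d(\mu-\nu)\Big|\le2m\epsilon+c\,\Big(\frac R\epsilon\Big)^{d-1}\mathrm{SW}_1(\mu,\nu).$$
Take $\epsilon=R^{1-1/d}\,\mathrm{SW}_1(\mu,\nu)^{1/d}$, or let $\epsilon\to0$ if $\mathrm{SW}_1(\mu,\nu)=0$. This gives the claim with $C_d=2m+c$. ∎

**Remark.** For the original exponent $1/(d+1)$, even Lemma 3 can be skipped. Take $k=(2\pi)^{-d/2}\cos$, so that $G$ is the standard Gaussian density, and replace (2) by the trivial bound $(2R/\epsilon)^d$. The same lines give, for every $d\ge1$,
$$\Big|\int f\,\mathrm d(\mu-\nu)\Big|\le2\sqrt d\,\epsilon+2(2R/\epsilon)^d\,\mathrm{SW}_1(\mu,\nu).$$
This variant is a probabilistic form of Bonnotte's argument.

### B.4 Proof of Theorem 2

By Lemma 8, we may assume $\mathcal M=\mathbb R^d$, $o=0$ and $\mathrm{CHSW}_p=\mathrm{SW}_p$. Proposition 1 gives $\mathrm{SW}_1\le\mathrm{SW}_p\le W_p$.

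**Part 1.** If $\mathrm{SW}_p(\mu,\nu)=0$, Lemma 4 shows that $\mu$ and $\nu$ agree on compactly supported Lipschitz functions. These are uniformly dense in $C_c(\mathbb R^d)$, so $\mu=\nu$. The other axioms are in Proposition 1.

**Part 2.** Weak convergence in $\mathcal P_p$ implies $\mathrm{SW}_p(\mu_n,\mu)\le W_p(\mu_n,\mu)\to0$ by (F3).

Conversely, let $\mathrm{SW}_p(\mu_n,\mu)\to0$. By Lemma 4 and density, $\int f\,\mathrm d\mu_n\to\int f\,\mathrm d\mu$ for all $f\in C_c(\mathbb R^d)$. As the limit $\mu$ is a probability measure, this extends to all bounded continuous $f$. For the moments, rotation invariance gives
$$\mathrm{SW}_p^p(\mu,\delta_0)=M_p(\mu)\int|\theta_1|^p\,\mathrm d\lambda(\theta),$$
and likewise for $\mu_n$. The triangle inequality gives $\mathrm{SW}_p(\mu_n,\delta_0)\to\mathrm{SW}_p(\mu,\delta_0)$, hence $M_p(\mu_n)\to M_p(\mu)$.

**Part 3.** Let $f$ be 1-Lipschitz with $f(0)=0$, and let $b(x)=(2r-|x|)_+$. The function $\max(-b,\min(f,b))$ is 1-Lipschitz, equals $f$ on $B(0,r)$, and vanishes outside $B(0,2r)$. So (F2) and Lemma 4 give
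$$W_1(\mu,\nu)\le C_d\,(2r)^{1-1/d}\,\mathrm{SW}_p(\mu,\nu)^{1/d}.$$
Since the ball has diameter $2r$, we have $W_p^p\le(2r)^{p-1}W_1$, which proves the first bound. The second follows from $\mathrm{SW}_p(\mu,\nu)\le2r$. ∎

### B.5 Proof of Proposition 5

The Monte-Carlo bound is the Cauchy-Schwarz inequality together with the formula for the variance of an average of independent variables.

For the sample complexity, we may assume that the $q$-th moments are finite. By the triangle inequality, Jensen's inequality and Tonelli's theorem, it suffices to prove for each $v$ that
$$\mathbb E\,W_p^p(P^v_\#\hat\mu_n,P^v_\#\mu)\le C'_{p,q}\,m\,\beta_n,\qquad m=M_q(\mu)^{p/q}.$$
This is trivial if $m=0$, so assume $m>0$.

Let $s(t)=t|t|^{p-1}$. Then $|a-b|^p\le2^{p-1}|s(a)-s(b)|$ for all real $a,b$. This follows from the superadditivity of $t^p$ on $\mathbb R_+$ when $ab\ge0$, and from its convexity when $ab<0$. Let $F$ be the distribution function of $s(P^v(X))$ for $X\sim\mu$, and let $\hat F$ be its empirical version. The increasing bijection $s$ commutes with quantiles, so (F1) gives
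$$W_p^p(P^v_\#\hat\mu_n,P^v_\#\mu)\le2^{p-1}\int_{\mathbb R}|\hat F-F|.$$

For each $t$, $\hat F(t)$ is an average of $n$ independent Bernoulli variables with variance $\sigma^2=F(t)(1-F(t))$. Hence
$$\mathbb E|\hat F(t)-F(t)|\le\min\big(\sigma/\sqrt n,\ 2\sigma^2\big).$$
Let $\rho=q/p>1$. Since $|s(P^v(X))|\le d_{\mathcal M}(X,o)^p$, Markov's inequality gives $\sigma^2\le\min(1,(m/|t|)^\rho)$. Setting $|t|=mu$ and $T=n^{1/\rho}$, we obtain
$$\mathbb E\int_{\mathbb R}|\hat F-F|\le2m\Big(n^{-1/2}+n^{-1/2}\int_1^Tu^{-\rho/2}\,\mathrm du+2\int_T^\infty u^{-\rho}\,\mathrm du\Big).$$
The last term in the bracket equals $\frac2{\rho-1}n^{1/\rho-1}$. The middle term is at most

- $\frac2{\rho-2}\,n^{-1/2}$ if $\rho>2$,
- $\frac12\,n^{-1/2}\log n$ if $\rho=2$,
- $\frac2{2-\rho}\,n^{1/\rho-1}$ if $\rho<2$.

In each case, all three terms are at most $\beta_n$ times a constant depending only on $\rho$. ∎

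## Appendix C. Proofs of Section 4

### C.1 Proof of Proposition 6

Fix $v$ and let $X\sim\mu$. Set $U_\epsilon=P^v(T_\epsilon(X))$, with distribution function $F_\epsilon$. By Lemma 7, $F_0$ is continuous, and $D_\epsilon=(U_\epsilon-U_0)/\epsilon$ satisfies $|D_\epsilon|\le\|\xi(X)\|_X$. Moreover, $D_\epsilon$ converges pointwise, and hence in $L^2$, to $D=\langle\operatorname{grad}P^v(X),\xi(X)\rangle_X$.

Let $V_\epsilon$ be the uniform variable associated with $U_\epsilon$ by (F4), with the same $\omega$ for all $\epsilon\ge0$. Set $Y_\epsilon=F^{-1}_{P^v_\#\nu}(V_\epsilon)$. By (F1),
$$w(\epsilon):=W_2^2\big(P^v_\#(T_\epsilon)_\#\mu,\,P^v_\#\nu\big)=\mathbb E(U_\epsilon-Y_\epsilon)^2.$$
All the $Y_\epsilon$ have law $P^v_\#\nu$. Exchanging them gives $w(0)\le\mathbb E(U_0-Y_\epsilon)^2$ and $w(\epsilon)\le\mathbb E(U_\epsilon-Y_0)^2$. Therefore,
$$\mathbb E\Big[D_\epsilon\Big(\frac{U_\epsilon+U_0}2-Y_\epsilon\Big)\Big]\le\frac{w(\epsilon)-w(0)}{2\epsilon}\le\mathbb E\Big[D_\epsilon\Big(\frac{U_\epsilon+U_0}2-Y_0\Big)\Big].\tag{3}$$

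As $\epsilon\to0$, we have $U_\epsilon\to U_0$ pointwise and in $L^2$. Since $F_0$ is continuous, $F_\epsilon\to F_0$ uniformly, so $V_\epsilon\to F_0(U_0)=V_0$. A quantile function has at most countably many discontinuities, so $Y_\epsilon\to Y_0$ almost surely. The convergence also holds in $L^2$, because these variables all have the same law.

Both sides of (3) thus tend to $\mathbb E[D(U_0-Y_0)]$. By (1), $U_0-Y_0=\psi_v'(U_0)$, so this limit is the inner integral in the statement.

Finally, for $\epsilon\le1$, the Cauchy-Schwarz inequality bounds both sides of (3) in absolute value by
$$\|\xi\|_{L^2(\mu)}\big(\|\xi\|_{L^2(\mu)}+M_2(\mu)^{1/2}+M_2(\nu)^{1/2}\big).$$
This bound does not depend on $v$, and dominated convergence on $S_o$ concludes the proof. ∎
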